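# Limits of Preprocessing for Lane-Level Route Planning on a Three-Lane Highway

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones, Haas-Heger and van den Berg compute optimal routes with stochastic lane changes in $O(n\log n)$ time per goal, and propose hierarchies and other preprocessing as ways to go faster. We show that, for exact or high-precision routing, there is a threshold between two lanes and three. On a straight two-lane highway, near-linear preprocessing gives polylogarithmic queries. For any constants $K$ and $\varepsilon>0$, there are straight three-lane highways on which an exact shortcut across any $n^{\varepsilon}$ consecutive rows needs $n^K$ affine pieces. This bound is unconditional. We also prove a conditional bound for arbitrary algorithms. Queries in time $n^{1-\varepsilon}$ after preprocessing in time $n^{2-\varepsilon}$, up to factors polynomial in the number of bits of precision, would give an exponential speedup for satisfiability of sublinear-depth circuits and would refute the Orthogonal Vectors hypothesis. Our highways use varying cell lengths and a positive lane change cost. They have no junctions, they satisfy the monotonicity condition of Jones et al., and each cell's cost is within one percent of its length.

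## 1 Introduction

A truck is in the middle lane of a long highway when it receives a new destination, or a report of slow traffic far ahead. It needs to know whether to start moving left or right. If lane changes always succeeded, this would be a shortest path query in a graph of bounded treewidth, which can be answered almost instantly after linear preprocessing [3]. Any stretch of a three-lane road could be summarized by nine numbers. Summaries of this kind, called shortcuts, are the basis of hierarchical route planners [4].

Jones, Haas-Heger and van den Berg [1] allow lane changes to fail. They show that, under a monotonicity condition, the resulting Markov Decision Process (MDP) on $n$ cells can be solved for one goal in $O(n\log n)$ time. Gaspard and Vladimirsky [2] extend this to a much wider class of models. Both methods start afresh for each goal, and [1] closes by suggesting hierarchies, landmarks and domain restriction as possible speedups. We ask how much preprocessing can achieve in the worst case.

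We prove three results about straight highways. Running times in this paragraph omit factors polynomial in the number of bits of precision.

1. With two lanes, shortcuts have linear size, and near-linear preprocessing gives polylogarithmic queries (Theorem 1).
2. With three lanes, every exact shortcut across $n^\varepsilon$ rows can need $n^K$ affine pieces, for any constant $K$ (Theorem 2). A polynomial-size hierarchy that lists these pieces then needs $\Omega(n^{1-\varepsilon})$ shortcuts to cross the highway.
3. With three lanes, no algorithm answers high-precision queries in time $n^{1-\varepsilon}$ after preprocessing in time $n^{2-\varepsilon}$, unless both Orthogonal Vectors and satisfiability of sublinear-depth circuits have unexpectedly fast algorithms (Theorem 3). If the query changes the cost of one cell, the same holds after any polynomial preprocessing.

The exponents in the third result are tight. One sweep answers a query in linear time, and $n$ sweeps tabulate all start–goal pairs.

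The closest precedents for Theorem 2 are the $n^{\Omega(\log n)}$ lower bounds for parametric and time-dependent shortest paths [6, 7, 8, 9]. Like those of [6, 7, 8], our construction is recursive and encodes a string of digits in one real parameter. Their graphs must have growing width, because parametric shortest paths have polynomial complexity at bounded treewidth (see [8, Section 1.1]). White [5] proves lower bounds for particular speedup techniques in deterministic networks.

For MDPs, P-completeness is classical [10]. Allender, Krebs and McKenzie [11] prove hardness for tropical circuits of bounded width, and Balaji et al. [12] simulate straight-line programs by MDPs. These simulations wire states together freely, whereas the lanes of a highway cannot cross. To our knowledge, no polynomial query lower bound was known for highways with any fixed number of lanes.

Our construction views the differences between the three costs-to-go as a point in the plane. The middle lane's choice between left and right bends this plane, but always in the same sense. We show that three bends can steer many small copies of the plane independently, at the price of a slow, known drift. We then correct for the drift one binary digit at a time, which allows the copies to be nested cheaply.

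Several supporting ideas are borrowed. The drift plays a role similar to the offset that removes subtraction in [11, 12]. Evaluating formulas by commutators is due to Barrington [13] and Ben-Or and Cleve [14]. The final reductions follow Williams [15], Abboud et al. [16], and Abboud and Vassilevska Williams [17]. We do not assume the Strong Exponential Time Hypothesis, which fell to the recent subexponential algorithms for $k$-SAT (see [18]).

Section 2 gives the model and Section 3 treats two lanes. Section 4 contains the construction, and Section 5 derives the lower bounds.

## 2 Preliminaries

### 2.1 Highways

Fix a success rate $\alpha$, a lane change cost $\kappa=c_{\mathrm{lc}}$ and a forced lane change cost $F=c_{\mathrm{flc}}$. These may be any positive rationals with $\alpha F\le 1$.

A *highway* is a sequence of *rows*. A row has one cell per lane, with lanes numbered from the left. Its cells have a common length $\ell$ and individual costs $c_i$. Put $p=1-e^{-\alpha\ell}$. As in [1], a vehicle pays the cost of its cell and moves to the next row by one of three actions:

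- It stays in its lane.
- It attempts a change to an adjacent lane. With probability $p$ it succeeds and pays $\kappa$. Otherwise it stays in its lane.
- It forces a change to an adjacent lane and pays $\kappa+(1-p)F$.

Let $g$ be the vector of optimal expected costs-to-go in the next row. The vector for the present row is

$$
g_i'=c_i+g_i-P\Big(\max_{|j-i|=1}(g_i-g_j)\Big),\qquad
P(d)=\max\{0,\;p(d-\kappa),\;d-\kappa-(1-p)F\}. \tag{1}
$$

Staying is best for $d<\kappa$, attempting is best for $\kappa<d<\kappa+F$, and forcing is best for $d>\kappa+F$. In the goal's row, the cost-to-go is $0$ at the goal and $\infty$ elsewhere. One row earlier, a vehicle in an adjacent lane must therefore force a change.

The map (1) preserves order and commutes with adding a constant to all entries. Hence it is nonexpansive in both the maximum norm and the span seminorm $\max_i g_i-\min_i g_i$. **We list rows in the order in which (1) is applied**, from the downstream end toward the start.

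A highway is *mild* if $\ell\le c_i\le 1.01\,\ell$ in every cell. Mild highways satisfy the monotonicity condition $c_i/\ell\ge\alpha F$ of [1].

### 2.2 Queries and Shortcuts

An instance consists of a highway with $n$ cells and a *precision* $\beta\ge\log_2 n$. Lengths and costs are rationals whose numerators and denominators have at most $\beta$ bits. Algorithms run on a word RAM.

A *route query* gives a start and a goal. It asks for an action at the start whose expected cost, with optimal driving afterwards, is within $2^{-\beta}$ of the optimum. In a *traffic query*, the start, the goal and one further cell are fixed in advance. The query gives a new $\beta$-bit cost for that cell and asks the same question. On a mild highway, the new cost must preserve mildness.

The *shortcut* of a stretch of consecutive rows is the composition of their maps (1), on all real input vectors. Each component of a shortcut is a minimum of affine functions, one for each policy. The *size* of the shortcut is the least total number of affine functions in such a representation.

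We write $t_+=\max(t,0)$ and $[m]=\{1,\dots,m\}$. For a vector or matrix, $|\cdot|$ is the largest absolute value of an entry.

## 3 Two Lanes

With two lanes a standard hierarchy works.

**Theorem 1.** *On a two-lane highway, a shortcut across $k$ rows has size at most $8k+2$. After preprocessing in time $n\beta^{O(1)}$, route and traffic queries take time $\beta^{O(1)}$.*

*Proof.* Put $x=g_1-g_2$. A row replaces $x$ by $x-P(x)+P(-x)+c_1-c_2$ and adds $c_2-P(-x)$ to $g_2$. The first function is nondecreasing, and both have breakpoints only at $\pm\kappa$ and $\pm(\kappa+F)$. Every intermediate difference in a stretch is thus a nondecreasing function of the input difference. So the input line splits into at most $4k+1$ intervals on which both components are affine.

Describe a stretch by its output difference $X(x)$ and the total amount $Y(x)$ added to $g_2$. Adjacent stretches combine as $X=X_1\circ X_2$ and $Y=Y_2+Y_1\circ X_2$. Since $X_2$ is monotone, this is a linear-time merge. A balanced binary tree of stretches can therefore be built with $O(n\log n)$ arithmetic operations. A query evaluates $O(\log n)$ stored stretches by binary search. It handles the rows at the start, the goal and the changed cell directly.

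For finite precision, round the vertices of each stored graph down to a grid. This preserves monotonicity. The exact functions are 1-Lipschitz, so the error grows by at most a constant factor per level of the tree. Hence $O(\beta)$ bits suffice. ∎

## 4 Computing with Three Lanes

### 4.1 Elementary Moves

Define the *state* of a cost vector as

$$\zeta=(U,Z)=(g_3-g_2,\;g_3-g_1).$$

It determines all optimal actions further upstream.

**Lemma 1.** *Let $c_0=\min\{1/(1400\alpha),\kappa/20,F/20\}$. Suppose $0<p<1$, $0<r\le c_0p$ and $|b|,|t|\le r$. Each of the following* moves *is realized on all states with $|\zeta|\le r$ by at most three mild rows, in which no forced change is optimal:*

$$
\begin{aligned}
\text{translation:}&\quad \zeta\mapsto\zeta+t,\\
\text{left:}&\quad (U,Z)\mapsto(U,\;(1-p)Z+pU),\\
\text{right:}&\quad (U,Z)\mapsto((1-p)U,\;Z-pU),\\
\text{middle:}&\quad (U,Z)\mapsto((1-p)U+p(Z-b)_+,\;Z).
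\end{aligned}
$$

*Proof.* Use the coordinates $x=g_1-g_2=U-Z$ and $y=g_3-g_2=U$, so that $|x|\le2r$ and $|y|\le r$. With $c_2=1.005\,\ell$, the costs of a mild row can add any vector of norm at most $\ell/200$ to $(x,y)$. On the square $[-\kappa,\kappa]^2$ the row does nothing else. Call a row *long* if $\ell\ge1000\kappa$. One long row gives the translation.

The other moves consist of a long row, an *active* row with success probability $p$, and another long row.

**Left and right moves:** For the left move, the first row adds $\kappa+3r$ to $x$. In the active row only lane 1 attempts a change, and it gains $p(x+3r)$. Up to a constant, this multiplies $x$ by $1-p$. The right move does the same to $y$.

**Middle moves:** The first row subtracts $\kappa+4r-b$ from $x$ and $\kappa+4r$ from $y$. Then $g_2-g_1-\kappa=4r-b-x$ and $g_2-g_3-\kappa=4r-y$ both lie in $[r,7r]\subset(0,F)$. Only lane 2 attempts a change. It gains

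$$p\max\{4r-b-x,\;4r-y\}=p\big(4r-U+(Z-b)_+\big),$$

and this amount is added to both $x$ and $y$.

In each case, the active row's costs return $(x,y)$ to the square by a translation of norm at most $7r$. This is possible because $\ell\ge p/\alpha\ge1400r$. The last row removes the accumulated constant. ∎

### 4.2 Programs in the Plane

Fix an integer $D\ge1$, and let $2\le m\le N$ and $0\le h\le\log_2N$. A *word* is an element $\mathbf j=(j_1,\dots,j_D)$ of $[m]^D$. A *box* is a set $S=S_1\times\dots\times S_D$ of words. A *formula* is built from binary AND gates and NOT gates, with leaves that test membership in boxes. Its depth counts AND gates only, and we assume there are no double negations.

We are given $N$ formulas of depth at most $h$. A word is *accepted* if it satisfies at least one of them. Put

$$\Lambda=4^h\lceil\log_2N\rceil,\qquad Q=N\Lambda^{D+2}.$$

Then $\log Q=O(\log N)$. A rational is *short* if its numerator and denominator have $O(\Lambda)$ bits. Throughout, $N$ is sufficiently large. Implied constants may depend on $D$, on the fixed model parameters, and on the integer $a$ below.

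We use two kinds of *operations* on points $\xi=(u,z)$.

**Affine operations:** These are the maps $\xi\mapsto A\xi+t$ with $\det A=1$. The *strength* of such a map is $|A-I|$. An example is the *tilt* $V_s(u,z)=(u,z+su)$.

**Bends:** These are the maps

$$(u,z)\mapsto\Big(u+\sum_l w_l(z-b_l)_+,\;z\Big)$$

with at most $m$ terms, where $w_l>0$ and $b_l\ne0$. The strength is $\sum_lw_l$. A point *clears* the bend by $\delta$ if $|z-b_l|\ge\delta|b_l|$ for every $l$.

A *level-$k$ program* receives the first $k$ digits of a word through its starting point, and may branch on the others. It starts at $(\theta_k(\mathbf j),0)$, where

$$\theta_0=0,\qquad\theta_k=j_k+\sigma_k\theta_{k-1},\qquad 0<\sigma_k\le 1/(4m).$$

It then executes a list of *steps* $(O,O',S)$, where $O$ and $O'$ are operations of the same kind and $S$ is a box. The step applies $O$ if $j_i\in S_i$ for all $i>k$, and $O'$ otherwise.

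A level-$D$ program does not branch at all. Note also that $\theta_D$ is strictly increasing in the lexicographic order with $j_D$ most significant.

A level-$k$ program is *correct* if:

- its coefficients and the $\sigma_i$ are short;
- in every run, the point clears each bend applied to it by $\delta_k=4^{-k}/m$;
- every run ends with $|z|\ge2^{-O(\Lambda)}$, and with $z>0$ exactly when the word is accepted.

**Lemma 2.** *For every fixed integer $a\ge1$, there is a correct level-0 program with $O(N\Lambda)$ steps whose operations have strength at most $Q^{-a}$.*

*Proof.* Let $V$ be the matrix of the tilt with $s=Q^{-a-2}$. For each subformula $\varphi$, we construct a list $W_\varphi$ of linear steps. Its product is a fixed nonscalar matrix $G_\varphi$ when $\varphi$ is true, and $I$ when $\varphi$ is false. A list is inverted by reversing it and inverting each operation.

For a leaf with box $S$, use the step $(V,I,S)$. For $\neg\varphi$, append the unconditional operation $G_\varphi^{-1}$ to $W_\varphi$. For $\varphi\wedge\psi$, choose $C\in\{I,V,V^{\mathsf T}\}$ such that $CG_\psi C^{-1}$ does not commute with $G_\varphi$. Then take the commutator of $W_\varphi$ and $CW_\psi C^{-1}$.

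To see that $C$ exists, let $X\neq0$ be the traceless part of $G_\psi$. The traceless matrices commuting with $G_\varphi$ form a line. If all three choices failed, $X$ would be an eigenvector of conjugation by $V$ and by $V^{\mathsf T}$. These conjugations are unipotent, so $X$ would commute with both $V$ and $V^{\mathsf T}$. That forces $X=0$, a contradiction.

Each list has $O(4^h)$ steps. Every matrix involved is a product of $O(4^h)$ factors $V^{\pm1}$ and $(V^{\mathsf T})^{\pm1}$. It therefore has short entries and lies within $Q^{-a}$ of $I$. In particular, a commutator different from $I$ is nonscalar.

Now let $W$ and $G$ belong to one of the given formulas. After conjugating by $V$ if necessary, the second row of $G-I$ is nonzero. Choose a short vector $t$ such that $(G-I)t$ has second coordinate 1. Apply $W^{-1}$, translate by $t$, apply $W$, and translate by $-t$. The net effect is a translation by $(G-I)t$ if the formula is true, and the identity otherwise.

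Do this for all $N$ formulas, and then subtract $1/2$ from $z$. The final $z$ is the number of satisfied formulas minus $1/2$. ∎

### 4.3 Steering Many Copies at Once

To move a digit into the starting point, we run a program in $m$ small copies of the plane. Copy $j\in[m]$ is embedded by

$$
C_j^T(u,z)=\Big(j+\tfrac12Tj^2+\sigma\mu u,\;\;\sigma z/\mu\Big),\qquad\mu=1+Tj. \tag{2}
$$

Here $\sigma>0$ is the scale of the copies and $T\ge0$ is the accumulated *drift*.

**Lemma 3.** *Let $\gamma>0$ with $(T+\gamma)m^3=o(1)$. Let $O_j(\xi)=A_j\xi+t_j$ be affine operations with $|A_j-I|+\sigma|t_j|=o(\gamma)$, uniformly in $j\in[m]$. There is a sequence of twelve operations that maps*

$$C_j^T(\xi)\mapsto C_j^{T+\gamma}(O_j\xi)$$

*for all $j$ and all $\xi$ with $\sigma|\xi|=o(1)$. It has the following properties:*

- *The kinds of the operations occur in a fixed order.*
- *Each operation is either a tilt with $|s|\le3$, or has strength $O(\gamma m)$ and adds a function of $z$ to $u$.*
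- *The points above clear all its bends by $1/(3m)$.*
- *Each coefficient is obtained from the data by $O(1)$ arithmetic operations.*

*Proof.* Set

$$(s_1,s_2,s_3)=(1,3,-2),\qquad(\omega_1,\omega_2,\omega_3)=\tfrac1{30}(5,3,-8).$$

Let $v_i=(1,-s_i)^{\mathsf T}$, $\lambda_i=(s_i,1)$ and $E_i=v_i\lambda_i$. The $E_i$ form a basis of the traceless matrices. We have $\sum\omega_i=\sum\omega_is_i^2=0$ and $\sum\omega_is_i=1$. Therefore

$$
\sum_i\omega_iE_i=\operatorname{diag}(1,-1),\qquad\sum_i\omega_is_iv_i=(1,0)^{\mathsf T}. \tag{3}
$$

Also, every product $\omega_is_i$ is positive.

We apply the maps $K_i(\xi)=\xi+\phi_i(\lambda_i\xi)\,v_i$ for $i=1,2,3$, where each $\phi_i$ is convex with $m$ affine pieces. The map $K_i$ consists of four operations: the tilt $V_{s_i}$, a bend, the addition of an affine function of $z$ to $u$, and the tilt $V_{-s_i}$. We first choose the affine piece of $\phi_i$ to be used by copy $j$. We then check that these pieces form a convex function.

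**Slopes:** The required map $C_j^{T+\gamma}\circ O_j\circ(C_j^T)^{-1}$ has a linear part $M_j$ of determinant 1, and

$$M_j=I+\gamma j\operatorname{diag}(1,-1)+o(\gamma).$$

The map $(a_1,a_2,a_3)\mapsto M=(I+a_3E_3)(I+a_2E_2)(I+a_1E_1)$ is a local diffeomorphism at $0$ onto a neighborhood of $I$ in $SL_2(\mathbb R)$. By (3) and $\gamma^2m^2=o(\gamma)$, the preimage of $M_j$ satisfies

$$a_{ij}=\gamma j\omega_i+o(\gamma).$$

The inverse map is rational. Indeed, $\lambda_iv_i=0$ gives

$$
\begin{aligned}
\lambda_3Mv_1&=\lambda_3v_1+a_2(\lambda_3v_2)(\lambda_2v_1),\\
\lambda_2Mv_1&=\lambda_2v_1+a_3(\lambda_2v_3)(\lambda_3Mv_1),\\
\lambda_3Mv_2&=\lambda_3v_2+a_1(\lambda_1v_2)(\lambda_3Mv_1).
\end{aligned}
$$

**Values:** The center $C_j^T(0)$ must move by $(\gamma j^2/2,0)+o(\gamma)$. Write this displacement as $\sum_id_{ij}v_i$, by setting $d_{3j}=\gamma\omega_3s_3j^2/2$ and solving for $d_{1j}$ and $d_{2j}$. By (3),

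$$d_{ij}=\gamma\omega_is_ij^2/2+o(\gamma).$$

When $K_i$ is applied to the center, the argument of $\phi_i$ is to be

$$y_{ij}=\lambda_i\Big(C_j^T(0)+\sum_{i'<i}d_{i'j}v_{i'}\Big)=s_ij+O\big((T+\gamma)m^2\big).$$

Define $L_{ij}(y)=d_{ij}+a_{ij}(y-y_{ij})$. If each $\phi_i$ is replaced by $L_{ij}$, then $K_3K_2K_1$ is exactly the required affine map for copy $j$.

**Convexity:** The estimates above give

$$L_{ij}(s_it)=\gamma\omega_is_i\,(jt-j^2/2)+o(\gamma)(1+|t-j|).$$

Since $\omega_is_i>0$, these lines in the variable $t$ have slopes increasing in $j$. Lines $j$ and $j+1$ cross at $t=j+\frac12+o(1)$. Hence the convex function $\phi_i=\max_jL_{ij}$ equals $L_{ij}$ at $s_it$ whenever $|t-j|\le\frac13$.

A point of copy $j$ supplies the argument $s_i(j+o(1))$, so it uses the intended piece. This argument is at distance at least $|s_i|/3$ from every breakpoint. The breakpoints are nonzero and have absolute value at most $|s_i|m$, which gives the clearance. Finally, all slopes of $\phi_i$ are $O(\gamma m)$. ∎

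### 4.4 Nesting the Copies

Bends need a different treatment. Because of the drift, a single bend acts differently in different copies. Treating the copies one at a time would multiply the length of the program by $m$. The next lemma loses only a factor $O(\Lambda)$.

**Lemma 4.** *For every $k\le D$ and every fixed integer $a\ge1$, there is a correct level-$k$ program with $O(N\Lambda^{k+1})$ steps whose operations have strength at most $Q^{-a}$. It can be computed in time $Nm\Lambda^{O(1)}$.*

*Proof.* Lemma 2 gives the case $k=0$, and its construction meets the time bound. To pass from $k$ to $k+1$, take a correct level-$k$ program of strength at most $\eta=Q^{-2a-10}$. It has $L\le Q$ steps. The product of the Lipschitz constants of the operations in any run is $(1+O(\eta))^L=O(1)$.

Write $\delta=\delta_k$. Choose a power of two $R=2^{O(\Lambda)}$ such that:

- $R\ge1/\eta$;
- $R$ bounds all coefficients and all coordinates occurring in runs;
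- every final $|z|$ is at least $1/R$, and so is $\delta|b|$ for every breakpoint $b$.

Put

$$\gamma=Q\eta,\qquad\tau=R^{-10}=2^{-B},\qquad\sigma=\sigma_{k+1}=R^{-12}.$$

Between the old steps, the new program will be at $C_j^T(\xi)$, where $j=j_{k+1}$ and $\xi$ is within $R^{-5}$ of the old program's point. This holds initially, with $T=0$.

Consider an old step $(O,O',S)$, and assign its first or its second operation to each copy. We construct a *routine* that carries out this assignment. The length of the routine, the kinds of its operations and its effect on $T$ will not depend on the assignment.

Each routine will increase $T$ by $\gamma$ or by $O(B\tau)$. Thus $T=O(Q^2\eta)$ throughout. This gives $(T+\gamma)m^3=o(1)$, and $1\le\mu\le1+\delta/4$ in (2).

**Affine steps:** Apply Lemma 3 with parameter $\gamma$. This is exact.

**Bend steps:** Put $\chi_0=1$ and $\chi_1=1-\delta/4$. Let $\mu_j$ be the value of $\mu$ for copy $j$ at the beginning of the routine. Write

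$$1/\mu_j=q_{j0}\chi_0+q_{j1}\chi_1$$

as a convex combination, and note that $0\le q_{je}\mu_j^2<2$.

Make one *pass* for each of the step's two bends, each $e\in\{0,1\}$ and each $i\in\{0,\dots,B\}$. Copy $j$ *participates* if it is assigned this bend and the binary digit of weight $2^{-i}$ in $q_{je}\mu_j^2$ is 1. If the bend has weights $w_l$ and breakpoints $b_l$, the pass does the following:

1. Translate $\xi$ by $(0,-6R)$ in the nonparticipating copies, using Lemma 3 with parameter $\tau$. This is allowed because $6R\sigma=o(\tau)$.
2. Apply the bend with weights $2^{-i}w_l$ and breakpoints $\sigma\chi_eb_l$.
3. Undo the translations, again by Lemma 3 with parameter $\tau$.

A point of a nonparticipating copy lies below all breakpoints and clears the bend by 1, so its $\xi$ is unchanged. In a participating copy, (2) shows that the pass fixes the local coordinate $z$ and adds

$$2^{-i}\mu^{-2}\sum_lw_l(z-\mu\chi_eb_l)_+$$

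to the local coordinate $u$. During the routine, $\mu=\mu_j+O(Bm\tau)$. Summing over the passes, the amount added to $u$ in copy $j$ is

$$
\sum_lw_l\sum_{e=0}^1q_{je}(z-\mu_j\chi_eb_l)_+\;+\;O(BmR\tau). \tag{4}
$$

The old run clears the assigned bend by $\delta$, and $R^{-5}\le\delta|b_l|/4$. Hence $|z-b_l|\ge\frac34\delta|b_l|$. Since $|\mu\chi_e-1|\le\delta/4$, each number $z-\mu\chi_eb_l$ has the sign of $z-b_l$, and

$$|z-\mu\chi_eb_l|\ge\tfrac12\delta|b_l|\ge\tfrac14\delta\,|\mu\chi_eb_l|.$$

This proves clearance by $\delta_{k+1}$. Moreover, the signs agree and $\sum_eq_{je}\mu_j\chi_e=1$, so the inner sum in (4) equals $(z-b_l)_+$. The routine therefore performs the assigned bend with error $O(BmR\tau)$. The accumulated error is $O(LBmR\tau)\le R^{-5}$, which maintains the invariant.

**Assembling the program:** For each old step $(O,O',S)$, build two routines. The first assigns $O$ to the copies in $S_{k+1}$ and $O'$ to the others. The second assigns $O'$ to every copy. Pair their operations in order, and give each pair the box $S$.

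At level $k+1$, the first routine runs exactly when $j_i\in S_i$ for all $i>k+1$. So copy $j_{k+1}$ receives the operation chosen by the old program. Both routines change $T$ by the same amount, so $T$ does not depend on the word.

The final second coordinate is $\sigma z/\mu$, which has the correct sign and magnitude $2^{-O(\Lambda)}$. The bends from Lemma 3 are cleared by $1/(3m)\ge\delta_{k+1}$. There are $O(LB)=O(L\Lambda)$ steps. The drift is always an integer combination of $\gamma$ and $\tau$, so it is short. Each coefficient comes from $O(1)$ short numbers by $O(1)$ arithmetic operations. This gives shortness and the time bound.

Finally, conjugate all operations by $(u,z)\mapsto(u,Q^{-a-1}z)$. This preserves starting points, signs and clearances. The tilts now have strength at most $3Q^{-a-1}$. The other operations have strength $O(Q^{a+1}\gamma m)=O(Q^{-a-7})$. ∎

### 4.5 From Programs to Highways

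Take the level-$D$ program of Lemma 4 with $a=3$, and write $\theta=\theta_D$.

**Lemma 5.** *There is a short $\rho_0>0$ such that, for every short $\rho\in(0,\rho_0]$, one can build a mild three-lane highway $\mathcal B$ and a cell $s$ in it with the following properties. The highway has $O(Nm\Lambda^{D+1})$ cells, has short lengths and costs, and is computed in time $Nm\Lambda^{O(1)}$, as is $\rho_0$. On the input state $(\rho\theta(\mathbf j),0)$, the optimal action at $s$ is to attempt a change to the left if $\mathbf j$ is accepted, and to the right otherwise. Every other action at $s$ is worse by at least a margin $\Gamma=2^{-O(\Lambda)}$.*

*Proof.* Choose a power of two $R=2^{O(\Lambda)}$ with $R\ge Q^3$ that bounds the program's coefficients, its coordinates, and the reciprocal of every final $|z|$. We maintain

$$\zeta=\rho M\xi,$$

where $\xi$ tracks the program's point and $M$ is an upper triangular matrix that does not depend on the word. Initially $M=I$.

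**Affine operations:** For $\xi\mapsto A\xi+t$, replace $M$ by $MA^{-1}$ and translate the state by $\rho Mt$, using the new $M$. Then restore triangularity. If $M_{21}>0$, make a right move with $p=M_{21}/M_{11}$. If $M_{21}<0$, make a left move with $p=-M_{21}/(M_{11}-M_{21})$. In either case, multiply $M$ on the left by the matrix of the move.

**Bends:** Treat the terms $w(z-b)_+$ one at a time. Make a middle move with threshold $\rho M_{22}b$ and

$$p=\frac{wM_{11}}{M_{22}+wM_{11}},$$

and multiply the first row of $M$ by $1-p$. Since $pM_{22}=(1-p)wM_{11}$, this adds exactly $w(z-b)_+$ to $u$.

After each affine operation and each term of a bend, round the entries of $M$ to multiples of $R^{-10}$. Each operation changes $M$ by $O(Q^{-3})$, so $M=I+o(1)$ throughout. Each rounding changes $\xi=M^{-1}\zeta/\rho$ by $O(R^{-9})$, and the accumulated error is $O(R^{-8})$. The final $Z=\rho M_{22}z$ therefore has the correct sign, and $|Z|\ge\rho/(4R)$.

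Append a middle move with $p=1/2$ and threshold $0$. Let $s$ be the middle cell of its active row. There the vehicle attempts a change toward the cheaper outer lane, which is the left lane exactly when $Z>0$.

All probabilities used are short and independent of $\rho$. Let $r$ be $c_0$ times the smallest of them, and put $\rho_0=r/R^3$. All states between moves, thresholds and translations are $O(\rho R)$, so Lemma 1 applies to every move. At $s$, attempting the other direction loses $|Z|/2$, staying loses at least $r/2$, and forcing loses at least $(F-7r)/2$.

It remains to make the lengths $-\ln(1-p)/\alpha$ of the active rows rational. Round each one up. Set its middle cost to $1.005$ times the rounded length, and keep its cost differences. If this changes $p$ by $\Delta$, it changes (1) by at most $F\Delta$, apart from a constant common to all lanes. By nonexpansiveness these errors add. So $O(\Lambda)$ bits preserve half the margin. ∎

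We record three facts about this construction. The highway $\mathcal B$ consists of at most $R$ moves. Their probabilities are at most $2/3$ and have sum $O(1)$. Finally, the proof of Lemma 1 shows that rounding a length turns a move into a move of the same kind followed by a translation of norm $O(r\Delta)$. We round finely enough that this norm is at most $\rho$.

## 5 Lower Bounds

### 5.1 Hierarchies of Shortcuts

**Theorem 2.** *For all constants $K\ge1$ and $0<\varepsilon<1$, there are arbitrarily large mild three-lane highways, with $n$ cells and $O(\log n)$-bit lengths and costs, on which every shortcut across at least $n^\varepsilon$ consecutive rows has size at least $n^K$.*

*Proof.* Put $d=\lceil4/\varepsilon\rceil$ and fix $D\ge3K(d+3)$. Let $N=m$ be large and even, and let $h=0$. Take every formula to be the box "$j_1$ is even". As $\theta(\mathbf j)$ increases through its $m^D$ values, the optimal action at $s$ then alternates between left and right.

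The highway $\mathcal B$ of Lemma 5 has at most $m^3$ cells. Concatenate $J=m^d$ copies of it, called *blocks*, using $\rho=\rho_0/J$. Then $m^d\le n\le m^{d+3}$. Since $n^\varepsilon\ge m^4$, every stretch $\mathcal I$ of at least $n^\varepsilon$ rows contains a whole block. Let $\mathcal B^*$ be its most downstream whole block.

We first find, for each word, an input $v_{\mathbf j}$ to $\mathcal I$ that gives $\mathcal B^*$ the input state $(\rho\theta(\mathbf j),0)$. The formula of each move is a bijection of the plane. The move and its inverse each multiply norms by at most $1+O(p)$ and add $O(\rho R)$. Hence $(\rho\theta(\mathbf j),0)$ has a preimage under one whole block, with all states between moves of norm $O(\rho R^2)$. Feed this preimage into the block just downstream of $\mathcal B^*$. Let $v_{\mathbf j}$ be the resulting cost vector at the downstream end of $\mathcal I$. If $\mathcal I$ has no rows downstream of $\mathcal B^*$, choose $v_{\mathbf j}$ directly.

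Each block is nonexpansive in the span seminorm and sends the zero state to a state of norm $O(\rho R^2)$. On input $v_{\mathbf j}$, all later states between moves thus have norm $O(J\rho R^2)\le r$. By Lemma 1, no forced change is optimal anywhere in $\mathcal I$.

Let $G$ be the sum of the three components of the shortcut of $\mathcal I$. We claim that $G$ is not affine on the segment from $v_{\mathbf j}$ to $v_{\mathbf j'}$ when $\mathbf j\ne\mathbf j'$. Suppose it is, and let $\pi$ be a policy that is optimal at the midpoint. The summed cost of $\pi$ is affine, is at least $G$, and equals $G$ at the midpoint. It therefore equals $G$ at both ends.

For both inputs, then, $\pi$ acts optimally in every cell that it reaches with positive probability from the three most upstream cells of $\mathcal I$. It forces no change in those cells, so it always stays in lane with positive probability. Consequently it reaches every cell of $\mathcal I$.

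Thus $\pi$ is optimal throughout $\mathcal B^*$ for both $(\rho\theta(\mathbf j),0)$ and $(\rho\theta(\mathbf j'),0)$. Optimality of a fixed policy in all cells is a system of linear inequalities in the input state. So $\pi$ is optimal for every state between these two. This contradicts the alternation at $s$, and proves the claim.

If the shortcut has size $\Sigma$, then $G$ is a minimum of at most $\Sigma^3$ affine functions. Each agrees with $G$ on a convex set, and by the claim that set contains at most one $v_{\mathbf j}$. Hence $\Sigma\ge m^{D/3}\ge n^K$. ∎

### 5.2 Arbitrary Algorithms

In the Orthogonal Vectors problem, we are given two sets of $N_0$ Boolean vectors of dimension $c\log N_0$. We must decide whether some vector of the first set is orthogonal to some vector of the second. The Orthogonal Vectors hypothesis says that no single exponent below 2 suffices for all constants $c$.

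**Theorem 3.** *Suppose that, for some $0<\varepsilon<1$, mild three-lane highways admit an algorithm with either*

- *(a) preprocessing time $n^{2-\varepsilon}\beta^{O(1)}$ and route queries in time $n^{1-\varepsilon}\beta^{O(1)}$, or*
- *(b) preprocessing time $(n\beta)^{O(1)}$ and traffic queries in time $n^{1-\varepsilon}\beta^{O(1)}$.*

*Then there is an $\varepsilon'>0$ for which both of the following hold.*

1. *Satisfiability of fan-in-two AND/OR/NOT circuits with $\nu$ inputs and depth $h$ can be decided in time $2^{(1-\varepsilon')\nu+O(h)}$.*
2. *For every constant $c$, Orthogonal Vectors can be decided in time $O(N_0^{2-\varepsilon'})$. This conclusion uses only instances with $\beta=O(\log n)$.*

The first conclusion would beat exhaustive search exponentially for all circuits of depth $o(\nu)$. We know of no algorithm that achieves either conclusion.

*Proof.* We first show that one query can test whether a word is accepted.

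**Route queries:** Given at most $N$ distinct words, let $b_1<b_2<\cdots$ be their values $\rho\theta(\mathbf j)$, with $\rho=\rho_0$. These lie in $(0,\kappa/20]$. For $i=1,2,\dots$, list three long rows:

1. A row of equal costs, whose middle cell is the goal $t_i$.
2. A row whose costs add $\kappa-b_i$ to both $x=g_1-g_2$ and $y=g_3-g_2$.
3. A row whose costs subtract $\kappa-b_i$ from both.

Give the third row a length $O(\Lambda)$ for which $\vartheta=(1-p)F$ is smaller than $\Gamma/4$ and than all gaps between the $b_i$. Place $\mathcal B$ upstream of all these rows.

Suppose the goal is $t_i$. In its second row both outer lanes must force a change, which gives $x=y\ge\kappa$. For such $x$,

$$x-P(x)=\kappa+(1-p)\min(x-\kappa,F).$$

So the third row produces $x=y\in[b_i,b_i+\vartheta]$. In each later triple $i'>i$, the pair $(x,y)$ stays in $[0,\kappa]^2$, because $b_i+\vartheta<b_{i'}$. The two translations of that triple therefore cancel. Thus $\mathcal B$ receives a state within $\vartheta$ of $(b_i,0)$. For a suitable $\beta=O(\Lambda)$, the route query $(s,t_i)$ reveals whether the $i$-th word is accepted.

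**Traffic queries:** Use a single triple with $b_1=0$. Follow it by a long row with all costs $1.005\,\ell$, and then by $\mathcal B$. Lowering the middle cost of that long row by $\rho\theta(\mathbf j)$ adds $\rho\theta(\mathbf j)$ to both $x$ and $y$, and preserves mildness. So a traffic query can test any word.

**Encoding the two problems:** Both reduce to deciding whether one of $N_0$ strings of $O(\log N_0)$ bits satisfies one of $N_0$ formulas. We read a string as a word by cutting it into groups of $\log_2m$ bits.

For Orthogonal Vectors, the strings orthogonal to a given vector form a box, so $h=0$. For satisfiability, assume $\nu$ is even, put $N_0=2^{\nu/2}$, and unfold the circuit into a formula. Each assignment to the first half of the inputs gives one formula. The assignments to the second half are the strings. Literals and constants are boxes.

In case (a), put $N=N_0$. In case (b), let the preprocessing time be $O((n\beta)^K)$ with $K\ge1$, and split the formulas into groups of $N=\lceil N_0^{1/(2K)}\rceil$. If $h>\log_2N$, exhaustive search already takes time $2^{O(h)}$, so assume $h\le\log_2N$.

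Let $m$ be the largest power of two not exceeding $N^{\varepsilon/4}$. Then $D$ is a constant. Each highway has at most $N^{1+\varepsilon/4}\Lambda^{O(1)}$ cells, and is built within the same time bound.

In case (a), preprocessing and $N$ queries take time $N^{2-\varepsilon/2}\Lambda^{O(1)}$. In case (b), we query every string on every highway. The total time is at most

$$\frac{N_0}{N}\Big(N^{2K}+N_0N^{1-\varepsilon/2}\Big)\Lambda^{O(1)}\le N_0^{2-\varepsilon/(4K)}\Lambda^{O(1)}.$$

The saving in the exponent does not depend on $c$. Since $\Lambda=O(4^h\log N_0)$, both conclusions follow. ∎

**Remark: Queries for the expected cost.** In the row of $s$, the two outer cells can be given equal costs. Their costs-to-go then differ by $Z$. Theorem 3 therefore also applies to algorithms that report expected costs, from a given start, to within $2^{-\beta}$.

## 6 Discussion

The monotonicity condition of [1] makes routing to a single goal about as fast as Dijkstra's algorithm. Our results show that the analogy with deterministic routing does not extend to preprocessing. Exact shortcuts can be too large to store on a straight three-lane road. Unless both conclusions of Theorem 3 hold, no other subquadratic preprocessing gives a polynomial speedup over recomputing the route.

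These are worst-case statements about high precision. The hard highways contain very short cells, and their decisions depend on small cost differences. For Theorem 2 and for Orthogonal Vectors, the differences are inverse polynomial in $n$. The results do not exclude fast queries at coarser accuracy, nor heuristics that work well on real maps. We also do not know whether they hold when all cells have the same length, or when $c_{\mathrm{lc}}=0$.

## References

1. M. Jones, M. Haas-Heger, J. van den Berg. Lane-level route planning for autonomous vehicles. arXiv:2206.02883.
2. M. E. Gaspard, A. Vladimirsky. Monotone causality in opportunistically stochastic shortest path problems. arXiv:2310.14121.
3. S. Chaudhuri, C. Zaroliagis. Shortest paths in digraphs of small treewidth. Part I: Sequential algorithms. *Algorithmica*, 2000.
4. D. Delling, A. Goldberg, T. Pajor, R. Werneck. Customizable route planning in road networks. *Transportation Science*, 2017.
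5. C. White. Lower bounds in the preprocessing and query phases of routing algorithms. arXiv:1501.04262.
6. P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.
7. K. Mulmuley, P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.*, 2001.
8. K. Gajjar, J. Radhakrishnan. Parametric shortest paths in planar graphs. arXiv:1811.05115.
9. L. Foschini, J. Hershberger, S. Suri. On the complexity of time-dependent shortest paths. *Algorithmica*, 2014.
10. C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.
11. E. Allender, A. Krebs, P. McKenzie. Better complexity bounds for cost register automata. *MFCS*, 2017.
12. N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. arXiv:1807.04920.
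13. D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 1989.
14. M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.
15. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.
16. A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. *STOC*, 2016.
17. A. Abboud, V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. *FOCS*, 2014.
18. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.
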